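# Value of Identities in Bayesian Stopping: How far above 1/e without identical distributions?

Claude

*Autonomous unpublished manuscript*

## 1. INTRODUCTION

How much does a decision-maker gain from knowing that her environment is one of $k$ listed scenarios? In *optimal stopping*, the secretary rule earns a $1/e$ fraction of the offline optimum with no such knowledge, and a long enough list guarantees almost nothing more [5]. AmaniHamedani, Aouad, Işık and Saberi [2, Theorem 2] proved that a finite list always helps: if each scenario generates i.i.d. values, the ratio $1/e+c/C^k$ is achievable for long horizons. Fischer and Schewior [8] have since shown that the best advantage over $1/e$ is $k^{-2/3+o(1)}$.

Both results require all values within a scenario to have the *same* distribution, although buyers and candidates usually differ from one another. If this assumption is dropped and the arrival order is fixed, the ratio collapses to $\Theta(1/k)$ [1]. We drop it and keep the arrival order random. A finite list then still beats $1/e$, at every horizon, by an amount that depends on whether one sees *who* is arriving.

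- When only values are observed, we determine the advantage together with its leading constant. The optimal ratio is
$$\frac1e+\frac{\kappa+o(1)}{k^2},\qquad \kappa=\frac{\pi^2(e-1)^2}{2e}\approx5.36.$$
- When identities are also observed, the optimal ratio is $1/e+k^{-2/3+o(1)}$. Thus the best exponent for i.i.d. scenarios is attainable for arbitrary independent values.

## 2. OUR MODEL: MIXTURE OF HETEROGENEOUS WORLDS

There are $n$ sources, $k$ known *worlds* $\mathcal P_1,\dots,\mathcal P_k$, and a known prior $\nu\in\Delta_k$. Each world is a product law on $\mathbb R_+^n$ with finite means. A hidden index $H\sim\nu$ is drawn, and then $(X_1,\dots,X_n)\sim\mathcal P_H$. The values arrive in uniformly random order, and at most one may be accepted, on arrival. The competitive ratio is $\mathbb E[\mathbf{ALG}]/\mathbb E[\max_iX_i]$, where the denominator is assumed positive.

An *anonymous* rule sees only $X_i$ when source $i$ arrives. A *labelled* rule sees $(i,X_i)$. Let $\rho_k^{\rm an}$ and $\rho_k^{\rm lab}$ be the infima of the optimal ratios over all $n$ and all instances with $k$ worlds. Restricting to i.i.d. worlds gives the model of [2], with infimum $\rho_k^{\rm iid}$. Labels carry no information there, so
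$$\rho_k^{\rm an}\le\rho_k^{\rm lab}\le\rho_k^{\rm iid}.$$
Running times count expected arithmetic operations and refer to product worlds with explicitly listed finite supports.

**Related Work:** The closest result is [8, Theorem 1]: for absolute constants $c,C>0$ and all $k\ge2$,
$$\frac1e+\frac{c}{(k\log k)^{2/3}}\le\rho_k^{\rm iid}\le\frac1e+\frac{C}{k^{2/3}}.\tag{1}$$
Our labelled bound covers a larger class of worlds, at the price of a larger power of $\log k$. Concurrently with [8], the paper [1] placed the i.i.d. advantage between $\Omega(k^{-2})$ and $O(k^{-1/2})$. For $k=1$ our labelled model is the prophet secretary problem [6]. Identity-blind stopping is studied in [7], and the benefit of a finite set of possible values in [9].

We borrow several devices. Quantile buckets, the trade-off between ties and gaps, and the form of the bound (4) below come from [8]. Weighting by the prophet's reward appears in [1, 8], value-dependent deadlines in [3, 10], nested hard instances in [2, 3], and uniform arrival times in [4]. Our label predictor is a variant of weighted majority [11].

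### 2.1 Secretary Rules: Value of a Small Delay

Write $s=1/e$. To break ties, let $F$ be the average of the $nk$ marginal distribution functions. Give source $i$ the *key* $F(X_i-)+U_i\big(F(X_i)-F(X_i-)\big)$, where the $U_i$ are independent and uniform on $[0,1]$. Keys are atomless in every world, and almost surely $X_i>y$ exactly when its key exceeds $F(y)$. Define
$$p_{h,i}(x)=\Pr\nolimits_h(\text{key of }i>x),\qquad \Lambda_h(x)=\sum_ip_{h,i}(x).$$

We add unlabelled dummy items with value $0$ and keys $-1,-2,\dots$. Accepting a dummy means quitting. Items are compared by key and listed as $z_1>z_2>\cdots$.

Every item has an independent uniform arrival time in $[0,1]$. A rule simulates this by assigning $n$ sorted uniform times to its observations, and it draws the dummies' times as needed. A *record* is an item larger than all earlier ones.

The rule $\mathrm{Sec}(T)$ accepts the first record after time $T$. It selects $z_1$ with probability $\int_T^1(T/t)\,dt=T\ln(1/T)$. The rule $\mathrm{Sec}(s)$ selects $z_2$ with probability $\int_s^1(1-t)(s/t)\,dt=s^2$.

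All our algorithms perturb this rule. Fix $r\in[1/4,s)$, and let $A$ be the set of items arriving before time $r$, together with their times. The rule $\mathrm{Sec}(T+\psi)$ accepts the first record $z$ that arrives after time $T+\psi(z,A)$. Put
$$A_j=A\setminus\{z_1,\dots,z_j\},\qquad\psi_j=\psi(z_j,A_j),$$
and let $D$ be the number of items above $\max A$. The event $\{D\ge j\}$ has probability $(1-r)^j$, is independent of $A_j$, and implies $A=A_j$.

LEMMA 1. *Suppose $T$ and $T+\psi$ lie in $(r,1/2]$. For every fixed sequence of items, $\mathrm{Sec}(T+\psi)$ selects $z_1$ with probability*
$$T\ln\frac1T-\mathbb E\psi_1+\sum_{d\ge1}\frac{(1-T)^d}{d}\,\mathbb E\psi_{d+1}+O\Big(\mathbb E\big[D^2\max_{j\le D}\psi_j^2\big]\Big),$$
*where the implied constant is absolute.*

*Proof.* Condition on $A$. Only $z_1,\dots,z_D$ can be records after time $r$, and their times are independent and uniform on $(r,1)$. Let $\Delta=\max_{j\le D}|\psi_j|$. Let $I$ be the smallest interval containing $T$ and all $T+\psi_j$ with $j\le D$. Two of these items arrive in $I$ with probability $O(D^2\Delta^2)$.

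Otherwise, $\mathrm{Sec}(T)$ and $\mathrm{Sec}(T+\psi)$ can differ only on one of the following events $E_j$: the item $z_j$ arrives between $T$ and $T+\psi_j$, it is the only one of the $D$ items in $I$, and $z_1,\dots,z_{j-1}$ arrive after $I$. We have
$$\Pr(E_j\mid A)=|\psi_j|\frac{(1-T)^{j-1}}{(1-r)^j}+O(D\Delta^2).$$
On $E_j$, the rule with the earlier deadline accepts $z_j$, while the other accepts the first of $z_1,\dots,z_{j-1}$ to arrive. The later deadline therefore loses $1$ if $j=1$, and gains $1/(j-1)$ on average if $j\ge2$. Sum over $j\le D$ and average over $A$. The factor $\Pr(D\ge j)$ cancels $(1-r)^{-j}$. ∎

## 3. ANONYMOUS STOPPING: VALUE OF THE LIST

Our first algorithm needs neither the prior nor mutual independence, and its guarantee holds separately in every world.

THEOREM 1. *For every $n$ and any $k$ worlds, each with pairwise independent coordinates, there is an anonymous rule, specified by two quantiles per world, such that*
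$$\Pr\nolimits_h(\mathbf{ALG}>y)\ge\Big(\frac1e+\frac{\kappa-o(1)}{k^2}\Big)\Pr\nolimits_h\big(\max_iX_i>y\big)$$
*for all $h$ and $y\ge0$. The $o(1)$ term depends only on $k$. For product worlds the rule runs in polynomial time.*

Integrating over $y$ bounds the competitive ratio under every prior. Since worlds can be duplicated, it also follows that $\rho_k^{\rm an}\ge1/e+c/k^2$ for all $k\ge1$, with an absolute $c>0$.

The main idea is to give higher values earlier deadlines. The slope of the deadline produces a gain, and its distance from $1/e$ produces a loss. A tangent curve makes their difference constant. The next result shows that no rule does better.

THEOREM 2. *We have $\rho_k^{\rm an}\le1/e+(\kappa+o(1))/k^2$, even if each world has only one random source and that source takes two values.*

The construction packs a ladder of $2k$ nested value sets into $k$ worlds, matching the $2k$ quantiles of Theorem 1.

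### 3.1 The Algorithm: Proof of Theorem 1

The case $n=1$ is trivial, so let $n\ge2$ and let $k$ be large. For each world choose two *cuts* $\theta_h,\theta_h'\in[0,1]$ with
$$\Pr\nolimits_h(z_2>\theta_h)=1/k,\qquad\Lambda_h(\theta_h')=k^{-1/2}.$$
The proof needs these equalities only up to constant factors, so bisection suffices to compute the cuts. The *bucket* $b(z)\in\{0,\dots,2k\}$ is the number of cuts below $z$.

Fix $\varepsilon\in(0,1)$. Constants in this subsection may depend on it. For $x\in[0,2k]$ set
$$\omega=\frac{(1-\varepsilon)\pi}{2k},\qquad\delta(x)=\frac{2(e-1)\omega}{e}\tan\big(\omega(k-x)\big),\qquad\alpha=k^{-7/4}.$$
The function $\delta$ is decreasing, with $\delta=O(k^{-1})$, $\delta'=O(k^{-2})$ and $\delta''=O(k^{-3})$. Moreover,
$$(e-1)|\delta'(x)|-\frac e2\,\delta(x)^2=\frac{(1-\varepsilon)^2\kappa}{k^2}=:\gamma.\tag{2}$$
Take $r=1/4$. The rule $\mathbf{ALG}$ accepts the first record $z$ that arrives after time
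$$s+\delta(b(z))+\alpha\,\mathbf 1\{b(z)=b(\max A)\}.$$

LEMMA 2. *Uniformly over item sequences, $\mathbf{ALG}$ selects $z_1$ with probability at least*
$$s+\gamma-o(k^{-2})-2\alpha\,\mathbf 1\{b(z_1)=b(z_2)\}.$$

*Proof.* Write $b_j=b(z_j)$ and apply Lemma 1 with $T=s+\delta(b_1)$. Then
$$\psi_j=\delta(b_j)-\delta(b_1)+\alpha\mathbf 1\{b_j=b(\max A_j)\}\in[0,O(1/k)],$$
so the remainder is $O(k^{-2})$. Taylor's theorem gives
$$T\ln(1/T)=s-\frac e2\,\delta(b_1)^2+O(k^{-3}).\tag{3}$$
If $b_1=b_2$, then $\psi_1\le\alpha$, and the probability is at least $s-\alpha-O(k^{-2})$. This suffices.

Now assume $b_1>b_2$, so that $\psi_1=0$, and fix an integer $m$. If $b_j=b_{j+1}$ for some $2\le j\le m$, then $\mathbb E\psi_j\ge\alpha/4$. The probability is then at least $s+\Omega_m(\alpha)-O(k^{-2})$, which exceeds $s+\gamma$ for large $k$.

Otherwise $b_{d+1}\le b_1-d$ for all $d\le m$, so $\psi_{d+1}\ge d|\delta'(b_1)|-O_m(k^{-3})$. Since $\sum_{d\ge1}(1-s)^d=e-1$, the terms with $d<m$ contribute at least
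$$(e-1)|\delta'(b_1)|-\eta_mk^{-2}-O_m(k^{-3}).$$
Here and below, $\eta_m$ denotes a quantity independent of $k$ that tends to $0$ as $m\to\infty$.

Put $\Delta=\delta(b_{m+1})-\delta(b_1)=O(1/k)$. Splitting according to whether $D\le m$ bounds the remainder by $O(\Delta^2+\alpha^2)+\eta_mk^{-2}$. The unused term $d=m$ is $\Omega_m(\Delta)$, so it absorbs $O(\Delta^2)$ for large $k$. By (2) and (3), the probability is at least $s+\gamma-2\eta_mk^{-2}-O_m(k^{-3})$. Let $k\to\infty$ and then $m\to\infty$. ∎

*Proof of Theorem 1.* Fix $h$ and a key level $x\in[0,1]$ with $\Pr_h(z_1>x)>0$. We bound the probability of accepting a key above $x$, conditional on $z_1>x$.

Suppose first that $x\le\theta_h$. Then $z_2>x$ has conditional probability at least $1/k$. The rule selects $z_2$ whenever $z_3\in A$ and $z_2,z_1$ arrive in that order after time $1/2$, which has probability $1/32$. The resulting gain of $1/(32k)$ exceeds the possible loss of $2\alpha$ in Lemma 2.

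Suppose next that $x>\theta_h$. Pairwise independence and Bonferroni's inequality give $\Pr_h(z_1>u)\ge\Lambda_h(u)/2$ whenever $\Lambda_h(u)\le1$. Let $E$ be the event that $z_1>x$ and $b(z_1)=b(z_2)$.

- If $x\le\theta_h'$, then $E$ forces $z_2>\theta_h$. Hence $\Pr_h(E)\le1/k$, while $\Pr_h(z_1>x)\ge k^{-1/2}/2$.
- If $x>\theta_h'$, then $E$ forces $z_2>\theta_h'$. A union bound over pairs of sources gives $\Pr_h(E)\le\Lambda_h(x)k^{-1/2}$.

In both cases $\Pr_h(E\mid z_1>x)\le2k^{-1/2}$, so ties cost only $O(k^{-9/4})$ in Lemma 2.

The conditional success probability is therefore always at least $s+\gamma-o(k^{-2})$. Take $x=F(y)$, and let $\varepsilon$ tend to zero slowly with $k$. ∎

### 3.2 The Hard Instance: Proof of Theorem 2

Put $m=2k$ and define
$$w(x)=\frac2{m+1}\sin^2\frac{\pi x}{m+1}\quad(0\le x\le m+1),\qquad w(x)=0\quad(x>m+1).$$
Then $\sum_{j=1}^mw(j)=1$. For large $B$ and $n$, draw $J\in[m]$ with $\Pr(J=j)\propto w(j)B^{-j}$. Set $X_i=B^i$ for $i\le J$, and $X_i=0$ otherwise. The world is $H=\lceil J/2\rceil$. Given $H=h$, only $X_{2h}$ is random, so each world is a product law.

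The ratio of any rule is at most
$$\frac1B+\sum_jw(j)\Pr(\text{it accepts source }j\mid J=j).$$

Consider the following *ladder game*. Draw $J\sim w$ and let rungs $1,\dots,J$ arrive at independent uniform times. The player sees each rung's number and time, and wins by stopping at rung $J$. Let $v_m$ be the value of this game.

The player can simulate an anonymous rule by placing a rung with time $t$ in position $\lceil nt\rceil$ and filling empty positions with zeros. Given $J$, a collision has probability at most $m^2/n$, and in its absence the positions are uniform. Hence the ratio is at most $v_m+m^2/n+1/B$. Letting $n,B\to\infty$ gives $\rho_k^{\rm an}\le v_m$.

We claim that
$$v_m\le\sum_{j=1}^m\int_0^1\big(w(j)-C_j(t)\big)_+dt,\qquad C_j(t)=\sum_{d\ge1}w(j+d)\frac{(1-t)^d}d.\tag{4}$$
We may assume that the player stops only at records. Give the last record a score of $1$, the second-to-last record a score of $-1$, and all others $0$. The indicator of winning equals the total score of the records at or after the stopping time.

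The density of the event that $J=j+d$ and rung $j$ is a record at time $t$ is $w(j+d)(1-t)^d$. On this event the expected score of rung $j$ is $1$ if $d=0$ and $-1/d$ otherwise, whatever the times of the lower rungs. Whether the player has stopped by time $t$ depends only on $j$, $t$, those times and private randomness. Its probability $q_j(t)$ is therefore independent of $d$. The winning probability is $\sum_j\int_0^1q_j(t)(w(j)-C_j(t))\,dt$, which proves (4).

Write the $j$th integral in (4) as $\int_s^1(w(j)-C_j)+G_j$, where
$$G_j=\int_0^s(w(j)-C_j)_++\int_s^1(C_j-w(j))_+\le w(j)+C_j(s).$$
The first parts sum to
$$\sum_{j=1}^mw(j)\int_s^1\Big(1-\sum_{d=1}^{j-1}\frac{(1-t)^d}d\Big)dt=\int_s^1(1+\ln t)\,dt+O\Big(\sum_jw(j)(1-s)^j\Big)=s+O(m^{-3}).$$

To estimate $G_j$, let $\ell_j=\min(j,m+1-j)$. Then $w(j)=\Theta(\ell_j^2/m^3)$ and $w'(j)=O(\ell_j/m^3)$. Since $w'$ is $O(m^{-3})$-Lipschitz, we have $w(j+d)=w(j)+dw'(j)+O(d^2/m^3)$. Consequently,
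$$C_j(s)-w(j)=(e-1)w'(j)+O(m^{-3}).$$
The indices with $\ell_j\le m^{1/4}$ thus contribute $O(m^{-9/4})$ to $\sum_jG_j$.

Uniformly over the other indices, $C_j(s)-w(j)=o(w(j))$, and $-C_j'(t)=(1+o(1))w(j)/t$ for $t\in[1/4,1/2]$. So the decreasing function $C_j$ crosses $w(j)$ at time $s+o(1)$, and
$$G_j=(1+o(1))\frac{\big((e-1)w'(j)+O(m^{-3})\big)^2}{2e\,w(j)}.$$
Finally, $\sum_jw'(j)^2/w(j)=(4\pi^2+o(1))/m^2$ and $\sum_jm^{-6}/w(j)=O(m^{-3})$. Bounding the cross terms by Cauchy–Schwarz gives
$$v_m\le s+\frac{(e-1)^2}{2e}\cdot\frac{4\pi^2+o(1)}{m^2}=s+\frac{\kappa+o(1)}{k^2}.\qquad∎$$

## 4. LABELLED STOPPING: VALUE OF IDENTITIES

By Theorem 2, no rule that sees only values can extend (1) to heterogeneous worlds. This applies in particular to the rules of [8]. Labels remove the obstacle.

THEOREM 3. *There are absolute constants $C$ and $k_0$ such that, for all $k\ge k_0$, all $n$ and every instance, a polynomial-time labelled rule satisfies*
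$$\frac{\mathbb E[\mathbf{ALG}]}{\mathbb E[\max_iX_i]}\ge\frac1e+\frac1{k^{2/3}(\log k)^C}.$$
*Together with (1), this gives $\rho_k^{\rm lab}=1/e+k^{-2/3+o(1)}$.*

The proof has three steps. Suppose that no perturbation of the secretary rule gains much. First, the top items must occupy distinct but nearby buckets, which by independence forces them to come from a short, world-dependent list of sources. Second, such a list can be learned from the lower items. Third, counting the listed sources that have yet to arrive tells the rule whether to wait, and this produces a gain after all.

### 4.1 Perturbations as Tests

For a large constant $C_0$, to be fixed at the end, set
$$L=\lceil\ln^2k\rceil,\qquad g=k^{-2/3}L^{-C_0},\qquad r=s-\frac1L,\qquad r'=s-\frac1{2L}.$$
We take $k$ large in terms of $C_0$; in particular, $g\ge1/k$. We write $x\preceq y$ if $x\le L^Cy$ for an absolute constant $C$ that does not depend on $C_0$.

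Let $A$ and $\tilde A$ be the items arriving before $r$ and $r'$, respectively, with their times. Thus $\tilde A$ determines $A$. A *test* is a function $\psi(z,\tilde A)\in[-1,1]$, and now $\psi_j=\psi(z_j,\tilde A_j)$.

We will use seven explicit tests. Our *candidate rules* are $\mathrm{Sec}(s)$ and the rules $\mathrm{Sec}(s\pm a\psi)$, where $\psi$ is one of these tests and $a\in[1/k,1/(4L)]$ is a power of two. **Assume, for a contradiction, that every candidate has ratio at most $s+g$.**

Let $Q$ be the probability measure obtained by weighting outcomes by $\max_iX_i$. Under $Q$, the arrival times are still uniform and independent of each other and of the items. The ratio of a rule is $\mathbb E_Q[\mathbf{ALG}/\max_iX_i]$, which is at least its $Q$-probability of selecting $z_1$. All expectations below are under $Q$ unless stated otherwise.

Put $c_d=(1-s)^d/d$ and $\bar c_j=\sum_{d\ge j}c_d$. Then
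$$\bar c_1=1,\qquad c_j\le\bar c_j\le ec_j,\qquad\sum_j\bar c_j=e-1,\qquad(1-r)^j\preceq c_j\ \text{ for }j\le L.$$
Define the *drift* and the *size* of a test by
$$\mathrm{Dr}(\psi)=\sum_{d\ge1}c_d\,\mathbb E[\psi_{d+1}-\psi_1]=\sum_{j\ge1}\bar c_j\,\mathbb E[\psi_{j+1}-\psi_j],$$
$$V(\psi)=\mathbb E\psi_1^2+\sum_{d\ge1}c_d\,\mathbb E\psi_{d+1}^2\le2.$$

LEMMA 3. *Each of our tests satisfies $|\mathrm{Dr}(\psi)|\preceq\sqrt{g\,(V(\psi)+g)}$.*

*Proof.* Apply Lemma 1 with $T=s$ and with $r'$ in place of $r$. We have
$$\mathbb E\big[D^2\max_{j\le D}\psi_j^2\big]\le L^2\sum_{j\le L}(1-r')^j\,\mathbb E\psi_j^2+e^{-\Omega(L)}\preceq V+g.$$
Choosing the favorable sign gives $a|\mathrm{Dr}|\preceq g+a^2(V+g)$. Let $a$ be the largest power of two not exceeding $\sqrt{g/(V+g)}/(4L)$. ∎

The next lemma says that a pattern which is rare at the very top stays rare to depth $10L$.

LEMMA 4. *Let $\beta$ be a property of ordered pairs of items, and let $\beta_j$ be the event that $(z_j,\max A_j)$ has it. Suppose $Q(\beta_1)\le\eta$, where $\eta\ge g$. Then the probability that two consecutive items among the top $10L$ of $A_1$ have $\beta$ is $\preceq\eta$.*

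*Proof.* Let $u=\sum_jc_jQ(\beta_{j+1})$. The test "$(z,\max A)$ has $\beta$" has drift $u-Q(\beta_1)$ and size $u+Q(\beta_1)$. Lemma 3 therefore gives $u\preceq\eta$.

Put $N=10L$. For $A=\{y_1>y_2>\cdots\}$, let $\mathrm{pos}(A)$ be the least $l$ such that $(y_l,y_{l+1})$ has $\beta$, or $\infty$ if there is none. Use the test $\psi=(N-\mathrm{pos}(A))_+/N$. Write $P_j=Q(\psi_j>0)$ and $P=\sum_jc_jP_{j+1}$. We must bound $P_1$, and
$$P_1\le P_2+Q(\beta_2)\le(P+u)/c_1.$$

Given the items and $A_{j+1}$, the set $A_j$ equals $A_{j+1}\cup\{z_{j+1}\}$ with probability $r$, and equals $A_{j+1}$ otherwise. Unless $\beta_{j+1}$ occurs, adding $z_{j+1}$ raises $\mathrm{pos}$ by one. Hence
$$\mathbb E[\psi_{j+1}-\psi_j]\ge r\big(P_{j+1}/N-2Q(\beta_{j+1})\big).$$
Thus $\mathrm{Dr}(\psi)\ge r(P/N-2eu)$, while $V(\psi)\le P_1+P=O(P+u)$. Lemma 3 yields $P\preceq u+\sqrt{g(P+u+g)}$. It follows that $P\preceq\eta$, and so $P_1\preceq\eta$. ∎

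### 4.2 Few Sources Compete for the Top

Define $R_{h,i}=\Lambda_h-p_{h,i}$ and $R_h=\min_iR_{h,i}$. Place a cut at $0$. For each $h$, each $f\in\{\Lambda_h,R_h\}$ and each grid value $2^j/k\le4$ with $j\ge0$, place a cut at a point of $[0,1]$ where $f$ takes that value, if there is one. This gives $K=O(k\log k)$ cuts.

Let $b(z)$ count the cuts below $z$, and let $\theta(x)$ be the largest cut below a key $x>0$. Considering the least grid value above $f(x)$ shows that
$$f(\theta(x))\le2f(x)+1/k\qquad\text{whenever }f(x)\le2.\tag{5}$$
In this subsection, $i$ and $x$ denote the label and key of $z_1$. Under $Q$, given $(H,i,x)$, the other keys are independent, each conditioned to lie below $x$.

LEMMA 5. *We have $\mathbb E\,R_{H,i}(x)\le e^2g$ and $Q(b(z_1)=b(z_2))=O(g)$.*

*Proof.* Let $\sigma$ be the expected second-largest value divided by the expected largest value, under the original measure. The rule $\mathrm{Sec}(s)$ has ratio at least $s+s^2\sigma$, so $\sigma\le e^2g$.

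In world $h$, suppose that source $j$ has key $y$. By independence, the probability that exactly one other key exceeds $y$ is at least $R_{h,j}(y)$ times the probability that none does. Multiplying by $X_j$, averaging, and summing over $j$ gives $\mathbb E\,R_{H,i}(x)\le\sigma$.

For the second claim, condition on $(H,i,x)$, drop the index $H$, and write $\theta=\theta(x)$. The probability that $b(z_1)=b(z_2)$ is at most $\min\{1,R_i(\theta)\}$. It suffices to bound this by $6R_i(x)+3/k$. We may assume $R_i(x)<1$, so that (5) applies to both $R$ and $\Lambda$.

If $i$ maximizes $p_j(\theta)$ over $j$, then $R_i(\theta)=R(\theta)\le2R_i(x)+1/k$. Otherwise $p_i(x)\le p_i(\theta)\le R(\theta)\le2R_i(x)+1/k$, and hence
$$R_i(\theta)\le\Lambda(\theta)\le2\big(p_i(x)+R_i(x)\big)+1/k\le6R_i(x)+3/k.\qquad∎$$

LEMMA 6. *If $C_0$ is large enough, there is an integer $M\preceq k\sqrt g$, with $M\ge1$, for which the following holds. Among the top $10L$ items of $A_1$, two share a bucket with probability at most $L^{-3}/M$, and two have buckets more than $M$ apart with probability at most $L^{-3}$.*

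*Proof.* Lemma 3 applied to the test $b(z)/K$ gives
$$\sum_dc_d\,\mathbb E[b(z_1)-b(z_{d+1})]\preceq k\sqrt g.$$
Independently of the items, $\max A_1=z_{d+1}$ with probability $r(1-r)^{d-1}$. This is $\preceq c_d$ for $d\le L$, and the cases $d>L$ have total probability at most $1/K$. Hence $\mathbb E[b(z_1)-b(\max A_1)]\preceq k\sqrt g$.

Apply Markov's inequality and Lemma 4 to the property $b(z)-b(y)>L^{C_1}k\sqrt g$. For a large absolute constant $C_1$, some consecutive pair has this property with probability at most $L^{-3}$. So $M=\lceil10L^{C_1+1}k\sqrt g\,\rceil$ satisfies the second claim.

By Lemmas 4 and 5, applied to the property $b(z)=b(y)$, a shared bucket has probability $\preceq g$. The first claim follows for large $C_0$, because
$$gM\preceq kg^{3/2}=L^{-3C_0/2}.\qquad∎\tag{6}$$

LEMMA 7. *There are sets $S_1,\dots,S_k\subseteq[n]$, each of size at most $32L^2M$, such that with probability $1-o(1)$ the top $L$ items of $A_1$ all have labels in $S_H$.*

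*Proof.* We have $n>8L$. Otherwise two dummies, which share a bucket, would always be among the top $10L$ items of $A_1$, contrary to Lemma 6. Choose $\vartheta_h$ with $\Lambda_h(\vartheta_h)=8L$, and set
$$S_h=\{j:\ p_{h,j}(\vartheta_h)\ge1/(4LM)\}.$$
The size bound is immediate.

Let $Q'$ keep the law of $(H,i,x)$ but draw the other keys from world $H$ without conditioning. Under $Q'$, the set $A_1$ consists of the items other than source $i$ that arrive before $r$. By Lemma 5 and (6), the total variation distance between $Q$ and $Q'$ is at most $e^2g\le L^{-3}/M$.

Let $A^+$ be the part of $A_1$ above $\vartheta_H$. Under $Q'$, given $(H,i,x)$, its size is a sum of independent Bernoulli variables with mean in $[2L,3L]$. Thus $L\le|A^+|\le10L$ except with probability $e^{-\Omega(L)}$. Lemma 6 gives
$$\begin{aligned}Q'(A^+\text{ has two items in one bucket})&=O(L^{-3}/M),\\ Q'(A^+\text{ has buckets more than }M\text{ apart})&=O(L^{-3}).\end{aligned}\tag{7}$$

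Condition on $(H,i,x)$, and call the sources outside $S_H\cup\{i\}$ *light*. Let $\lambda$ be the expected number of light keys above $\vartheta_H$, and suppose that $\lambda>3/L$. Choose consecutive intervals $I_1<I_2<I_3$ above $\vartheta_H$, each containing $1/L$ light keys in expectation. Let $I$ be their union, and let $\mu_j$ be the law of the key of source $j$.

For distinct light sources $j,j'$ and intervals $U,U'\subseteq I$, consider the event that their keys lie in $U$ and $U'$ respectively, both arrive before $r$, and no other light key lies in $I$. Its probability is at least
$$r^2(1-3/L)\,\mu_j(U)\mu_{j'}(U')\ge\mu_j(U)\mu_{j'}(U')/10.$$
These events are disjoint for different pairs $\{j,j'\}$. Recall also that $\mu_j(I)\le1/(4LM)$ for light $j$.

- If $I_2$ meets more than $M+1$ buckets, take $U=I_1$ and $U'=I_3$. The second event in (7) then has conditional probability at least
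$$\frac1{10}\Big(\frac1{L^2}-\frac1{4L^2M}\Big)=\Omega(L^{-2}).$$
- Otherwise, let $U=U'$ range over the intersections of $I_2$ with buckets. By Cauchy–Schwarz, the first event in (7) has conditional probability at least
$$\frac1{20}\Big(\frac1{L^2(M+1)}-\frac1{4L^2M}\Big)=\Omega(L^{-2}/M).$$

Comparing with (7) gives $Q'(\lambda>3/L)=O(1/L)$. When $\lambda\le3/L$, the set $A^+$ contains a light source with probability at most $3/L$. Since $|A^+|\ge L$ with probability $1-o(1)$, the claim holds under $Q'$, and hence under $Q$. ∎

### 4.3 Learning Who Is Still to Come

The rule does not know $S_H$, and it may never identify $H$. The next lemma provides an observable substitute. Put $m=64L^2M$.

LEMMA 8. *From $A$ one can compute a set $\mathrm{List}(A)$ of at most $m$ sources such that the label of $z_2$ lies in $\mathrm{List}(A_3)$ with probability $1-o(1)$.*

*Proof.* Let $\mathrm{run}_h(A)$ be the largest $l\le L$ such that the top $l$ items of $A$ have labels in $S_h$. Define
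$$q=k^{4/L},\qquad W_h(A)=q^{\mathrm{run}_h(A)},\qquad Z(A)=\sum_hW_h(A)\in[k,k^5].$$
Let $\mathrm{List}(A)$ contain source $j$ if the worlds $h$ with $j\in S_h$ carry at least half of the weight $Z(A)$. Its size is at most $2\max_h|S_h|\le m$.

Adding an item on top raises each run by at most one. Therefore
$$Y_j:=\ln\frac{q\,Z(A_{j+1})}{Z(A_{j+1}\cup\{z_{j+1}\})}\ge0.$$
The test $\psi=\ln Z(A)/(5\ln k)$ satisfies
$$5\ln k\cdot\mathrm{Dr}(\psi)=r\sum_j\bar c_j\,(\mathbb EY_j-\ln q).$$
The left side is $o(1)$ by Lemma 3, and $\ln q=o(1)$. Hence $\mathbb EY_1=o(1)$.

By Markov's inequality and Lemma 7, with probability $1-o(1)$ we have both
$$Z(A_2\cup\{z_2\})\ge\tfrac34\,qZ(A_2)\qquad\text{and}\qquad Z(A_2)\ge q^{L-1}\ge k^3.$$
Let $j$ be the label of $z_2$. Adding $z_2$ resets the weight of every world with $j\notin S_h$ to $1$, so
$$Z(A_2\cup\{z_2\})\le k+q\sum_{h:\,j\in S_h}W_h(A_2).$$
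These three inequalities put $j$ in $\mathrm{List}(A_2)$.

Finally, given the items and $A_3$, we have $A_2=A_3$ with probability $1-r$. The failure probability for $A_3$ is thus at most $1/(1-r)$ times that for $A_2$. ∎

*Proof of Theorem 3.* Let $p=(r'-r)/(1-r)\ge1/(2L)$. Our last test measures how unexpectedly few listed sources arrived between $r$ and $r'$:
$$\psi(z,\tilde A)=\frac1m\sum_j\big(p-\mathbf 1\{\text{source }j\text{ appears in }\tilde A\}\big).$$
The sum is over those $j\in\mathrm{List}(A)$ that label neither $z$ nor an item of $A$.

To evaluate $\psi_d$, condition on the items and on $A_d$. A listed source among $z_1,\dots,z_{d-1}$ is absent from $\tilde A_d$, so it contributes exactly $p$ to the sum. Every other source in the sum appears in $\tilde A_d$ independently with probability $p$. Consequently,
$$\mathbb E\psi_1=0,\qquad\mathbb E\psi_d\ge0,\qquad\mathbb E\psi_d^2\le(m+d^2)/m^2,$$
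and Lemma 8 gives $\mathbb E\psi_3\ge p/(2m)$.

So $\mathrm{Dr}(\psi)\ge c_2p/(2m)$ and $V(\psi)=O(1/m)$. Lemma 3 now yields $1\preceq gm+(gm)^2$. But (6) gives $gm\preceq L^{-3C_0/2}$, which is a contradiction for a large enough absolute constant $C_0$. Hence some candidate has ratio greater than $s+g$.

It remains to find a good candidate. There are $O(\log k)$ of them, and each runs in polynomial time. One can also sample from $Q$ in polynomial time: draw the world and the maximum value from their weighted law, and then draw the coordinates one by one conditional on that maximum.

Each ratio is the $Q$-mean of a variable in $[0,1]$. By Hoeffding's inequality, $\mathrm{poly}(k)$ simulations estimate all the ratios within $g/8$, except with probability $g/4$. Running the empirically best candidate therefore gives ratio at least $s+g/2$. ∎

### 4.4 Future Work

We do not know whether the logarithmic factor in Theorem 3 is necessary, nor whether pairwise independence suffices there as it does in Theorem 1. Our proof uses mutual independence in Lemmas 5 and 7. It would also be interesting to find a leading constant, analogous to $\kappa$, for i.i.d. worlds.
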